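# The marginal problem for probability multimeasures and the universality of the Euclidean ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** A probability multimeasure assigns compact convex sets additively to events, and a unit ball to the sure event. We ask when finitely many such multimeasures are the marginals of a joint one. In the plane they always are, if their values are symmetric and their sample spaces finite. For the Euclidean ball in dimension three we show that the problem is universal. Given any countable system of linear relations, with summable coefficients, among countably many probability measures, we write the ball as a Minkowski sum $K+L$. The summands of $K$, up to translation, correspond exactly to the solutions of the system in the unit cube, and only points are summands of both $K$ and $L$. Conversely, such systems describe the summands of every compact convex set with more than one point, in every finite dimension. It follows that in each dimension $d\ge3$ the Euclidean marginal problem contains the joint measurability problem for quantum observables on a separable Hilbert space. We also construct $n$ two-point multimeasures which have no joint distribution unless all but a fraction $O(n^{-1/2})$ of each is replaced by noise.

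**Keywords:** probability multimeasure; marginal problem; Minkowski summand; partial information; stochastic linear optimization

## 1. Stochastic linear optimization and the marginal problem

A model of decision making under uncertainty is often assembled from separate assessments of its random coefficients. In portfolio selection (Markowitz, 1952), for instance, one describes the nonnegative returns $r_1,\dots,r_n$ and then studies $\sum_i r_ix_i$. When probabilities are only partly known, La Torre and Mendivil (2018) propose to describe them by a *probability multimeasure* $\phi$, a set-valued measure (Artstein, 1972) whose total mass is a unit ball $\mathbb B\subset\mathbb R^d$. The portfolio problem becomes the set-valued program

$$\max\ \sum_{i=1}^n \mathbb E_\phi(r_i)\,x_i\qquad\text{subject to}\qquad \sum_i x_i=1,\quad x_i\ge0. \tag{DLP}$$

This presupposes that all the returns can be defined on one space. For scalar probabilities the product measure guarantees it. La Torre and Mendivil observe that the product construction fails already for two multimeasures, and therefore base their sampling theory on random sets. They also point out that it is hard to construct multimeasures with a prescribed total mass. This leaves two questions. In which ways can a given convex set be divided among events? And when do given multimeasures have a joint distribution? We study both for the Euclidean ball, which is also the setting of La Torre, Mendivil and Rocca (2026).

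The first question concerns Minkowski summands. For a polytope these are governed by finitely many linear equations on edge lengths (Shephard, 1963; McMullen, 1973; Meyer, 1974); for recent work see Castillo *et al* (2022) and Padrol and Poullot (2025). That theory does not apply directly here, since no polytope other than a point is a summand of the Euclidean ball. The second question has a counterpart in quantum theory and in general probabilistic theories, where it is called joint measurability (Heinosaari *et al*, 2016; Plávala, 2016; Jenčová, 2018).

We show that these subjects are closely tied. The summands of a compact convex set are always described by a countable linear system (Proposition 2.5). Our main result is that *every* such system describes the summands of some summand of the three-dimensional Euclidean ball (Theorem 3.1). After one outcome is added to each sample space, the marginal problem of any of these systems therefore embeds in the Euclidean one, for every $d\ge3$ (Theorem 4.2).

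Several ingredients of the proof have polyhedral ancestors. Transmitting edge ratios through triangles goes back to Shephard (1963), and Johansen (1974) used this mechanism for extremal convex functions. Padrol and Poullot (2025) control summands by taking generic sums and stacking vertices on facets. The difficulty here is to impose infinitely many exact equations while all radii of curvature stay bounded.

Section 2 introduces the linear systems. Section 3 proves the main theorem, and Section 4 applies it to joint distributions. Section 5 gives examples, and Section 6 concludes.

## 2. Linear information and the notion of probability multimeasure

### 2.1. Preliminaries on compact convex sets

We refer to Schneider (2014) for the standard facts below. Let $\mathcal K$ be the family of nonempty compact convex subsets of $\mathbb R^d$, with the Hausdorff metric. From now on $\mathbb B$ is the Euclidean unit ball and $\mathbb S$ its boundary. A set $K\in\mathcal K$ is *balanced* if $K=-K$.

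The support functions $h_K(p)=\sup_{x\in K}p\cdot x$ are exactly the finite, convex, positively homogeneous functions. They are additive in $K$, and their pointwise convergence is equivalent to Hausdorff convergence. A set $M$ is a *summand* of $K$ if $M+M'=K$ for some $M'\in\mathcal K$, that is, if $h_K-h_M$ is convex.

We describe positively homogeneous functions on $\mathbb R^3$ by their values on $\mathbb S$, or on a *chart*, meaning a plane that misses the origin. In a chart, great circles become lines and linear functions become affine. Convexity can be checked locally in charts. A convex function is called *strictly convex* on an open set if, in charts, it is affine on no segment of that set.

If $h$ is $C^{1,1}$ away from the origin, put

$$\kappa(h)=\operatorname*{ess\,sup}_{p\in\mathbb S}\|\nabla^2h(p)\|,$$

and put $\kappa(h)=\infty$ otherwise. Then $K$ is a summand of $r\mathbb B$ if and only if $\kappa(h_K)\le r$. In particular $0\le h_K\le\kappa(h_K)$ on $\mathbb S$ when $K$ is balanced.

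Suppose that $f$ and $h-f$ are locally convex on an open set on which $h$ is $C^{1,1}$. Then $f$ is $C^{1,1}$ there, and $0\le\nabla^2f\le\nabla^2h$ almost everywhere. On any segment where $h$ is affine, $f$ is affine and $\nabla f$ is constant.

### 2.2. Probability multimeasures

**Definition 2.1** A *probability multimeasure (pmm)* on $(\Omega,\mathcal A)$ is a map $\phi:\mathcal A\to\mathcal K$, countably additive in the Hausdorff metric, with $0\in\phi(A)$ for all $A$ and $\phi(\Omega)=\mathbb B$. It is *balanced* if all its values are. A *joint pmm* for $\phi_1,\dots,\phi_n$ is a pmm on the product space whose marginals are the $\phi_i$.

If balanced pmms have a joint pmm $\Phi$, they also have the balanced one $\frac12(\Phi+(-\Phi))$.

**Proposition 2.2** *If $d=2$, any finitely many balanced pmms on finite sets have a joint pmm.*

*Proof* Every balanced $M\in\mathcal K$ has a unique representation $h_M(p)=\int|p\cdot u|\,d\nu_M(u)$ with $\nu_M$ an even nonnegative measure on the circle (Schneider, 2014, Section 3.5). By uniqueness, $\nu_{\phi_i(\omega)}=k_i(\omega,\cdot)\,\nu_{\mathbb B}$, where $k_i\ge0$ and $\sum_\omega k_i(\omega,\cdot)=1$. Assign to $(\omega_1,\dots,\omega_n)$ the set with measure $\prod_ik_i(\omega_i,\cdot)\,\nu_{\mathbb B}$. □

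### 2.3. Information structures

**Definition 2.3** Let $J$ be a nonempty countable set, and let $\mathcal R\subset\ell^1(J)$ be a countable set of vectors with zero sum. The compact convex set

$$\mathcal D=\Big\{w\in[0,1]^J:\ \sum_j a_jw_j=0\ \text{ for all }a\in\mathcal R\Big\},$$

with the product topology, is called an *information structure*. A *$\mathcal D$-measure* is a family $P=(P_j)_{j\in J}$ of probability measures on one space such that $P(A)\in\mathcal D$ for every event $A$. An *isomorphism* of information structures is an affine homeomorphism preserving $0$ and $\mathbf 1$.

Thus a $\mathcal D$-measure is a list of candidate distributions that are known to satisfy certain linear relations.

**Lemma 2.4** *Let $E\subseteq\ell^\infty(J)$ be a linear subspace containing $\mathbf 1$. If $E\cap[0,1]^J$ is closed in the product topology, then it is an information structure.*

*Proof* The unit ball of $E$ is $2(E\cap[0,1]^J)-\mathbf 1$, so it is weak* compact. By the Krein–Šmulian theorem (Conway, 1990, V.12), $E$ is weak* closed. Take for $\mathcal R$ a countable dense subset of its annihilator in $\ell^1(J)$. □

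For example, let $(\xi_j)$ be dense in the unit sphere of a separable Hilbert space, and let $E$ consist of the sequences $(\langle X\xi_j,\xi_j\rangle)_j$ with $X$ bounded and self-adjoint. The operator interval $0\le X\le I$ is compact in the weak operator topology, so it is an information structure. Its $\mathcal D$-measures are the normalized positive operator valued measures, that is, the quantum observables.

**Proposition 2.5** *Let $K\in\mathcal K$ have more than one point, in any dimension. There is an affine homeomorphism from the summands of $K$, modulo translations, onto an information structure, which sends $\{0\}$ to $0$ and $K$ to $\mathbf 1$. The same holds for the balanced summands of a balanced $K$.*

*Proof* For a pair $j=(p,q)$ of rational vectors put $\Delta_jf=f(p)+f(q)-f(p+q)$. A continuous positively homogeneous $f$ is convex exactly when all $\Delta_jf\ge0$, and linear exactly when they all vanish. Let $J=\{j:\Delta_jh_K>0\}$. For a summand $M$ set

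$$w_j(M)=\Delta_jh_M/\Delta_jh_K\in[0,1],\qquad j\in J.$$

Since $\Delta_jh_M=0$ for $j\notin J$, the vector $w(M)$ determines $M$ up to translation.

Let $E$ be the span of these vectors. If $\sum c_iw(M_i)\in[0,1]^J$, then $f=\sum c_ih_{M_i}$ and $h_K-f$ are convex. Hence the image of $w$ is $E\cap[0,1]^J$. The summands with Steiner point $0$ form a compact set on which $w$ is continuous and injective, so Lemma 2.4 applies. The balanced case is identical. □

**Lemma 2.6** *Every information structure is isomorphic to one defined by countably many equations of the form*

$$w_a=\theta w_b+(1-\theta)w_c,\qquad 0<\theta<1, \tag{2.1}$$

*where $a,b,c$ need not be distinct.*

*Proof* After scaling, a nonzero relation reads $\sum\mu_jw_j=\sum\mu'_jw_j$ with probability vectors $\mu,\mu'$. List the support of $\mu$ as $j_1,j_2,\dots$ and put $r_k=\sum_{i\ge k}\mu_{j_i}$. Introduce variables $s_k$ and equations

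$$r_ks_k=\mu_{j_k}w_{j_k}+r_{k+1}s_{k+1}.$$

If the list ends at $j_m$, we stop there and let $s_m$ be $w_{j_m}$. The only bounded solution is $s_k=r_k^{-1}\sum_{i\ge k}\mu_{j_i}w_{j_i}$, which lies in $[0,1]$. Do the same for $\mu'$, and add the equation $s_1=\frac12s_1'+\frac12s_1'$. Forgetting the new variables is a continuous affine bijection between compact sets. □

## 3. Summands of the Euclidean ball

In this section $d=3$. We prove the following converse of Proposition 2.5.

**Theorem 3.1** (Universality) *For every information structure $\mathcal D$ there are balanced sets $K,L$ with $K+L=\mathbb B$, and a continuous injective affine map $T$ from $\mathcal D$ to the balanced sets, with $T(0)=\{0\}$ and $T(\mathbf 1)=K$, such that:*

*(i) the summands of $K$ are precisely the translates of the sets $T(w)$, $w\in\mathcal D$;*

*(ii) every common summand of $K$ and $L$ is a point.*

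The function $h_K$ will be built like a circuit. On small open sets called *pockets*, the support function of any summand is forced to be a multiple of one fixed function, so each pocket stores a number. Bundles of great circles called *wires* carry these numbers and can cross without interacting. Two nested pockets enforce one equation (2.1).

### 3.1. Rigid pockets

**Lemma 3.2** *Let $h$ be an even support function with $\kappa(h)\le r$. Let $V\subset\mathbb S$ be a nonempty open set, contained in a cap of angular radius $\pi/4$, on which $h$ is strictly convex. Then there is an even support function $\tilde h$, equal to $h$ off $\pm V$, such that:*

*(a) $r\le\kappa(\tilde h)\le6r$, and $\tilde h$ is strictly convex on $V$;*

*(b) if $f$ and $\tilde h-f$ are locally convex on a connected open subset of $V$, then $f-t\tilde h$ is linear on that subset for some $t\in[0,1]$.*

*Proof* Scale so that $r=1/2$, and use the chart tangent at the centre of the cap. There $\nabla h$ is $\frac12$-Lipschitz and $V$ lies in the unit disc. Let $\mathcal X$ be the set of convex functions on $\mathbb R^2$ that have $1$-Lipschitz gradient and equal $h$ off $V$. It is complete in the uniform metric. The set

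$$\mathcal X_0=\{(1-s)\Psi+sh:\Psi\in\mathcal X,\ 0<s\le1\}$$

is dense in $\mathcal X$. Its members are strictly convex on $V$, and their gradients have Lipschitz constant less than $1$.

Let $U$ be an open disc with $\overline U\subset V$, and let $U'$ be the concentric disc of half the radius. Let $\mathcal O(U,n)$ consist of those $\Psi\in\mathcal X$ with two properties:

- $\nabla\Psi$ is not $\frac12$-Lipschitz.
- Whenever $f$ and $\Psi-f$ are convex on $U$, there are $t\in[0,1]$ and an affine $\ell$ with $\sup_{U'}|f-t\Psi-\ell|<1/n$.

Such functions $f$ have $1$-Lipschitz gradients and can be normalized to vanish to first order at the centre of $U$. By the Arzelà–Ascoli theorem, the complement of $\mathcal O(U,n)$ is therefore closed. We show that $\mathcal O(U,n)$ is dense.

*Step 1: approximation.* Fix $\Psi\in\mathcal X_0$. For a finite convex function $g$, the envelope of Moreau (1965),

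$$e_g(X)=\min_x\{g(x)+\tfrac12|X-x|^2\},$$

is convex with $1$-Lipschitz gradient. Every $X$ is uniquely of the form $x+y$ with $y\in\partial g(x)$. The point $x$ depends continuously on $X$, and $\nabla e_g(X)=y$.

The map $\pi=\mathrm{id}-\nabla\Psi$ is a bi-Lipschitz homeomorphism of the plane. The convex function $g(x)=\max_y\{\Psi(x+y)-\frac12|y|^2\}$ satisfies $\nabla g\circ\pi=\nabla\Psi$ and $e_g=\Psi$. So $\nabla g$ is Lipschitz, and $g$ is strictly convex on $\pi(V)$. Fix a compact $Q\subset\pi(V)$ whose interior contains $\pi(\overline U)$.

Let $\delta>0$ be small, and let $\ell_z$ be the tangent function of $g$ at $z$. By compactness there is $\eta\in(0,\delta)$ such that $g(x)-\ell_z(x)\ge3\eta$ whenever $z\in Q$ and $|x-z|=\delta$. Choose finitely many $z\in Q$ such that $\max_z(\ell_z+\eta)>g$ on $Q$. Perturb each $\ell_z+\eta$ slightly to an affine function $\ell'_z$, so that no three slopes are collinear and no four of the functions agree at a point. If the perturbation is small enough, then:

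- $\max_z\ell_z'>g$ on $Q$, and $\ell_z'\le g+2\eta$ everywhere;
- $\ell'_z<g$ outside the disc of radius $\delta$ about $z$;
- the slope of $\ell'_z$ is within $\delta$ of $\nabla g(z)$.

Put $g'=\max(g,\max_z\ell'_z)$ and $\Psi'=e_{g'}$. We have $g\le g'\le g+2\eta$, and $g'=g$ off $\pi(V)$. Hence $\Psi'\in\mathcal X$ and $|\Psi'-\Psi|\le2\delta$.

*Step 2: approximate rigidity.* The nonempty *cells* $\{g'=\ell'_z\}$ have diameter at most $2\delta$. Every $y\in\partial g'(x)$ is within $O(\delta)$ of $\nabla g(x)$, so $\pi'=\mathrm{id}-\nabla\Psi'$ is within $O(\delta)$ of $\pi$. Consider the cells that meet the connected set $\pi'(U')$, together with their neighbours. For small $\delta$ they are polygons in the interior of $Q$, and $x+\partial g'(x)\subset U$ for all their points $x$. By general position they have nonempty interiors, and exactly three edges meet at each vertex.

Suppose that $f$ and $\Psi'-f$ are convex on $U$. If the cell $C$ has slope $v_C$, then $\Psi'$ is affine on $C+v_C$. So $f$ has a constant gradient $y_C$ there.

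Let $e=C\cap C'$ be an edge. It is perpendicular to $v_C-v_{C'}$. On the rectangle $e+[v_C,v_{C'}]$, the gradient of $\Psi'$, and hence that of $f$, is constant along segments parallel to $e$. On this rectangle $f$ is thus a function of the perpendicular coordinate plus an affine function. Therefore

$$y_C-y_{C'}=t_e\,(v_C-v_{C'}),$$

where $0\le t_e\le1$ by the convexity of $f$ and $\Psi'-f$.

At a vertex the three slopes form a nondegenerate triangle, so the three numbers $t_e$ coincide. By connectedness, all edges of the cells meeting $\pi'(U')$ carry the same number $t$. Thus $y_C-tv_C$ is the same vector for all these cells. Every point of $U'$ is within $O(\delta)$ of one of the corresponding sets $C+v_C$, so $\nabla(f-t\Psi')$ varies by $O(\delta)$ on $U'$, uniformly in $f$. Also, $\nabla\Psi'$ has Lipschitz constant $1$ on the rectangles. Hence $\Psi'\in\mathcal O(U,n)$ for small $\delta$.

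*Step 3: category.* The members of $\mathcal X$ that are affine on some segment of length $1/n$ in a given compact subset of $V$ form a closed set, which misses $\mathcal X_0$. By Baire's theorem, some $\Psi\in\mathcal X$ is strictly convex on $V$ and lies in $\mathcal O(U,n)$ for all $n$ and all rational discs $U$ as above. It satisfies (b) locally. Strict convexity makes $t$ unique, so (b) holds on connected sets.

Define $\tilde h$ by $\Psi$ on $V$, by evenness on $-V$, and by $h$ elsewhere. On the unit disc, the norm of the Hessian on $\mathbb S$ lies between $1$ and $2^{3/2}$ times the norm of the Hessian in the chart. This gives (a). □

### 3.2. Wires

Fix a smooth convex function $\chi$ on $[0,\infty)$ that is constant on $[0,1]$, has $\chi''>0$ on $(1,2)$, and equals $s$ for $s\ge2$. For nonnegative support functions $u,v$ define the *smooth maximum*

$$u\vee v=v\,\chi(u/v),$$

understood to be $u$ where $u\ge2v$. As a function of the pair $(u,v)$ it is convex and nondecreasing. Its derivative in $u$ is positive when $u>v$, and its derivative in $v$ is positive when $u<2v$. It therefore has the following properties.

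- It is a support function lying between $\max(u,v)$ and $2\max(u,v)$.
- It equals $\chi(0)v$ where $u\le v$.
- It inherits strict convexity from $u$ where $u>v$, and from $v$ where $u<2v$.

**Lemma 3.3** *Let $u,v$ be even, let $y\in\mathbb S$, and suppose that $u(y)<\delta\le v\le4\delta$ on $\mathbb S$. Suppose also that $\{u\le2v\}\subset\mathbb S$ lies within angular distance $1/10$ of $\pm y$. Then $\{u<2v\}=G\cup(-G)$, where $G\ni y$ is connected and $\partial G$ has measure zero.*

*Proof* Use the chart tangent at $y$. At a point $x$ with $u=2v$, both one-sided radial derivatives of $u$ are at least $(u(x)-u(0))/|x|>8\delta$. But $2v$ is $8\delta$-Lipschitz. So $u-2v$ vanishes exactly once on each ray. □

Fix a compact nowhere dense set $Z=-Z\subset[-1,1]$ that contains $0$ and whose nonempty relatively open subsets all have positive measure. For independent linear forms $\ell,m$ and a thickness $\tau>0$, put

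$$\alpha(p)=\frac1{|Z|}\int_Z|\ell(p)+\tau s\,m(p)|\,ds .$$

The great circles $\{\ell+\tau sm=0\}$, $s\in Z$, are the *fibres*, and $\{\ell=0\}$ is the *central* fibre. They all pass through the *hubs* $\pm z$, where $\ell=m=0$. They lie in the *wedge* $\{|\ell|\le\tau|m|\}$, which shrinks to the central fibre as $\tau\to0$.

We have $|\ell|\le\alpha\le|\ell|+\tau|m|$, and $\alpha=|\ell|$ off the wedge. Away from the hubs, $\alpha$ is positive and $C^{1,1}$. It is locally linear at exactly those points which lie on no fibre.

A *wire* is a positive multiple of $H=\alpha\vee\delta|\cdot|$, with $\delta$ small. It satisfies $\kappa(H)<\infty$. Its *hub pocket* is the set $G\ni z$ given by Lemma 3.3, which shrinks to $z$ as $\delta\to0$. The function $H$ is strictly convex on $G$ and equals $\alpha$ off $\pm G$.

The next lemma is the reason why wires can cross each other, and can cross pockets.

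**Lemma 3.4** *Let $I_1,I_2$ be open intervals, and let $Z_i\subset I_i$ be relatively closed and nowhere dense.*

*(a) If $k\in C^1(I_1\times I_2)$ is locally affine off $(Z_1\times I_2)\cup(I_1\times Z_2)$, then $k(x,y)=k_1(x)+k_2(y)$.*

*(b) Let $f,\Psi\in C^1(I_1\times I_2)$, with $\Psi$ strictly convex. Suppose that $f-t_S\Psi$ is affine on $S\times I_2$ for each component $S$ of $I_1\setminus Z_1$. Then all the numbers $t_S$ are equal.*

*Proof* (a) Let $S$ be a component of $I_1\setminus Z_1$. On $S\times I_2$ the derivative $k_y$ is independent of $x$ when $y\notin Z_2$, hence for all $y$ by continuity. So $k$ splits on this strip. Thus $k_x$ is independent of $y$ when $x\notin Z_1$, and hence for all $x$.

(b) Let $\Delta$ be a fixed second difference in $y$. Then $\Delta\Psi>0$, and $\Delta f/\Delta\Psi$ is a $C^1$ function of $x$ which equals $t_S$ on $S$. Its derivative vanishes on a dense set, so it is constant. □

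### 3.3. Construction of the map $T$

By Lemma 2.6 we may assume that $\mathcal D$ is defined by equations (2.1). List the variables and equations in one sequence, placing each equation after its variables. Identify the open upper hemisphere $\mathbb S_+$ with the chart $p_3=1$. All functions will be even, and we describe hubs and pockets in $\mathbb S_+$ only.

We keep the intersections of the wedges with the equator pairwise disjoint. Any two wedges then meet in a bounded subset of the chart. At step $n$, take a closed disc $\Delta_n$ about the origin, of radius at least $n$, which contains all earlier pockets and all intersections of two earlier wedges.

Call a line *admissible* if it misses $\Delta_n$ and its points on the equator lie in no earlier wedge. Admissible lines exist and form an open set. New wires will have admissible central fibres of distinct directions. We take them so thin that their wedges miss $\Delta_n$ and the condition on the equator persists. The closures of new pockets will be disjoint compact subsets of $\mathbb S_+\setminus\Delta_n$.

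To each pocket $V$ we attach a variable $j(V)$, a rigid function $\Psi_V$ and a correction $\psi_V$. Each wire $e$ also has a variable $j(e)$.

**A variable $j$.** Choose an admissible line and a hub on it outside the earlier wedges. Choose a wire $H$ whose hub pocket $V$ has closure disjoint from those wedges. Apply Lemma 3.2 to $H$ and $V$ with $r=10\cdot2^n\kappa(H)$, and call the result $\Psi_V$. After dividing both functions by $\kappa(\Psi_V)$, we have

$$\kappa(\Psi_V)=1,\qquad\kappa(H)\le2^{-n}/10. \tag{3.1}$$

Put $\psi_V=\Psi_V-H$. The wire and its pocket have variable $j$, and we call this the *master wire* of $j$.

**An equation $w_a=\theta w_b+(1-\theta)w_c$.** Choose three distinct admissible lines $\{\ell_i=0\}$ through a point $y$ outside the earlier wedges. They will be the central fibres of wires $H_1,H_2,H_3$, with variables $a,b,c$ respectively. Put the hub of each wire where its line meets the central fibre of the master wire of its variable.

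Fix a closed cap $\Sigma\subset\mathbb S_+$ about $y$, of radius less than $1/10$, which misses $\Delta_n$ and the earlier wedges. Then make the following choices in order. All inequalities are on $\mathbb S$.

1. Choose $\delta_1>0$ with $\theta|\ell_1|+|\ell_2|>8\delta_1$ off the interior of $\pm\Sigma$.
2. Choose $\gamma\in(1,2)$ with $\theta|\ell_1|+|\ell_2|<\delta_1$ on the cap $O=\{\gamma\,y\cdot p\ge1\}$.
3. Choose $\delta_2>0$ with $(1-\theta)|\ell_1|+|\ell_3|>2\delta_2$ off the interior of $\pm O$.
4. Choose a closed cap $O'$ about $y$ on which $(1-\theta)|\ell_1|+|\ell_3|<\delta_2$.
5. Take the wires so thin that the inequalities in 2 and 4 hold with $\alpha_i$ in place of $|\ell_i|$, and that any two of the three wedges meet only inside $\pm O'$.
6. Take each hub pocket so small that its closure lies in the wedge of its master and meets no third wedge.

Let $\rho(p)=|p|\vee\gamma|y\cdot p|$. This function is smooth, linear on $O$ and strictly convex off $\pm O$, and $1\le\rho\le4$ on $\mathbb S$. Put

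$$u_1=\theta H_1+H_2,\qquad u_2=(1-\theta)H_1+H_3 .$$

By Lemma 3.3, the following open subsets of $\Sigma$ are connected and have null boundaries:

$$V_1=\{u_1<2\delta_1\rho\}\setminus O,\qquad V_2=\{u_2<2\delta_2\}.$$

We call them the *outer* and the *inner* pocket. Note that $O'\subset V_2\subset O$.

Apply Lemma 3.2 to $u_1\vee\delta_1\rho$ on $V_1$, and to $u_2\vee\delta_2|\cdot|$ on $V_2$. Call the results $\Psi_{V_1}$ and $\Psi_{V_2}$. The function $\Psi_{V_1}$ is linear on $O$. Put

$$\psi_{V_i}=\Psi_{V_i}-u_i,\qquad j(V_1)=b,\qquad j(V_2)=c.$$

Multiply the $H_i$, $u_i$, $\Psi_{V_i}$ and $\psi_{V_i}$ by one small constant, so that the three $H_i$ and the two $\Psi_{V_i}$ all have $\kappa\le2^{-n}/10$.

Finally, let $V$ be the hub pocket of $H_i$, and let $H$ be its master wire. Apply Lemma 3.2 to $H_i+H$ on $V$, with $r=1/10$, to obtain $\Psi_V$. Put $\psi_V=\Psi_V-H_i-H$, and give $V$ the variable of $H_i$.

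**The map.** For $w\in\mathcal D$ define

$$h_w=\sum_{e}w_{j(e)}H_e+\sum_Vw_{j(V)}\psi_V, \tag{3.2}$$

where $e$ runs over the wires and $V$ over the pockets. The first series converges uniformly on $\mathbb S$. The second has at most two nonzero terms at each point.

Up to a linear function, the partial sum after any step has one of three local forms.

- Near the closure of a hub pocket $V$ it is $w_{j(V)}\Psi_V$.
- Near a cap $\Sigma$ it is $w_b\Psi_{V_1}+w_c\Psi_{V_2}$, because $w$ satisfies (2.1).
- Elsewhere it is a combination of at most two wires, with coefficients in $[0,1]$.

Each partial sum is therefore a support function with $\kappa\le1$. Both it and its difference from $|\cdot|$ are convex, and these properties pass to the limit. So $h_w$ is the support function of a balanced summand $T(w)$ of $\mathbb B$.

The map $T$ is affine. It is continuous because $h_w(p)$ is continuous in $w$ for each $p$. It is injective because $w_j$ can be read off from the hub pocket of its master wire. Put $K=T(\mathbf 1)$ and define $L$ by $K+L=\mathbb B$. Since $T(w)+T(\mathbf 1-w)=K$, every $T(w)$ is a summand of $K$.

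### 3.4. Determination of the summands

*Proof of Theorem 3.1* Let $f$ be the support function of a summand of $K$. It is $C^{1,1}$ away from the origin. We first work in $\mathbb S_+$, where the wedges and pockets form a locally finite family.

Near a point that is not a hub and lies in at most two wedges, there is a chart in which the fibres are horizontal or vertical. To obtain it, send the relevant hubs to infinity. This is possible because the great circle through two such hubs misses the point. Otherwise that circle would lie in both wedges, which are disjoint on the equator.

*Step 1: each pocket stores a number.* If $V$ is a hub pocket or an inner pocket, then $h_K-\Psi_V$ is linear on $V$. By Lemma 3.2, $f-t_V\Psi_V$ is linear on $V$ for some $t_V\in[0,1]$.

On an outer pocket $V_1$, the function $h_K-\Psi_{V_1}$ is locally linear off the fibres of $H_1$ and $H_3$. Off these fibres Lemma 3.2 gives a locally constant coefficient $t$. The two wedges do not meet in $V_1$, so by Lemma 3.4(b) this coefficient extends to a locally constant function on $V_1$. It is thus a constant $t_{V_1}$, and $f-t_{V_1}\Psi_{V_1}$ is locally linear on $V_1$ off the fibres.

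*Step 2: the remainder.* For a wire $e$, let $t_e$ be the number stored in its hub pocket. Put

$$k=f-\sum_et_eH_e-\sum_Vt_V\psi_V .$$

This function is locally $C^{1,1}$ on $\mathbb S_+$, and it is linear on the hub pocket of each master wire. On the hub pocket of any other wire $e$, with master $e_0$,

$$k=(t_e-t_{e_0})H_{e_0}+\text{linear}. \tag{3.3}$$

On an inner pocket, $\psi_{V_1}+u_1$ is linear. Writing $t_1,t_2,t_3$ for the numbers of the three wires, we obtain there

$$k=\big(\theta t_{V_1}+(1-\theta)t_{V_2}-t_1\big)H_1+(t_{V_1}-t_2)H_2+(t_{V_2}-t_3)H_3+\text{linear}. \tag{3.4}$$

We claim that $k$ is locally linear off the fibres. Inside the pockets this follows from (3.3), (3.4) and Step 1. Outside their closures, every term of (3.2) is locally linear off the fibres, and hence so are $h_K$, $f$ and $k$. The boundaries of the pockets are null sets and $\nabla k$ is locally Lipschitz, so the claim follows.

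*Step 3: propagation along wires.* Say that $k$ is *flat across $e$* at $x$ if, near $x$, it is locally linear off the fibres of the wires other than $e$. Fix a fibre $\Gamma$ of $e$, regarded as a line in $\mathbb S_+$. Let $F$ be the set of its points at which $k$ is flat across $e$. Then $F$ is open in $\Gamma$ and contains the hub of $e$. We show that every point $x\in\Gamma$ in the closure of $F$ belongs to $F$.

Suppose first that $x$ is not a hub and lies in at most two wedges. By Lemma 3.4(a), $k=k_1(\xi)+k_2(\eta)$ on a rectangle about $x$ in which $\Gamma$ is the line $\xi=\xi_0$. Flatness across $e$ at any point of $\Gamma$ in this rectangle is equivalent to $k_1$ being affine near $\xi_0$. So $x\in F$.

Otherwise $x$ is the hub of $e$, or the hub of a wire whose master is $e$, or a point of an inner pocket. The first case is already settled. In the other two, (3.3) or (3.4) holds near $x$. The fibres of the other wires meet $\Gamma$ in a nowhere dense set, so $F$ contains a point close to $x$ that lies on none of them. At that point $k$ is locally linear but $H_e$ is not. The coefficient of $H_e$ in the formula must therefore vanish, and $x\in F$.

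Thus $F=\Gamma$ for every fibre. Applying this to the central fibres shows that all the coefficients in (3.3) and (3.4) vanish. Let $w_j$ be the number of the master wire of $j$. Then $t_e=w_{j(e)}$ and $t_V=w_{j(V)}$ for all $e$ and $V$, and $w$ satisfies every equation (2.1). Hence $w\in\mathcal D$ and $k=f-h_w$.

The function $k$ is now linear on the hub pockets and inner pockets. At every other point, both terms of the local splitting $k_1+k_2$ are locally affine. So $k$ is linear on $\mathbb S_+$.

*Step 4: the two hemispheres.* In the same way, $f-h_{w'}$ is linear on the lower hemisphere for some $w'\in\mathcal D$. Hence $h_w-h_{w'}$ is linear on the equator. Consider an arc in which the equator meets the wedge of the master wire of $j$. On this arc all corrections vanish and all other wires are linear, while the master wire is not linear. So $w_j=w'_j$ for every $j$. Now $f-h_w$ is $C^1$ and is linear on each hemisphere, so it is linear. This proves (i).

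For (ii), a common summand of $K$ and $L$ is a translate of some $T(w)$. Then $K+T(w)$ is a summand of $\mathbb B$. Let $V$ be the hub pocket of the master wire of $j$. On $V$ the support function of $K+T(w)$ is $(1+w_j)\Psi_V$ plus a linear function. By (3.1), the essential supremum of $\|\nabla^2\Psi_V\|$ over $V$ is $1$. So $w_j=0$ for every $j$. □

## 4. The marginal problem

We first show how to pass from dimension three to higher dimensions.

**Lemma 4.1** *For $d\ge3$ there is a continuous Minkowski linear map $\iota$ from the compact convex subsets of $\mathbb R^3$ to those of $\mathbb R^d$ with the following properties. It sends balanced sets to balanced sets, sets containing $0$ to sets containing $0$, and the unit ball to the unit ball. The orthogonal projection of $\iota M$ onto $\mathbb R^3$ is $M$.*

*Proof* Let $G$ be a standard Gaussian $3\times(d-3)$ matrix, divided by the square root of an independent chi-squared variable with four degrees of freedom. Put

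$$h_{\iota M}(p,q)=\mathbb E\,h_M(p+Gq).$$

Only the assertion about the ball needs proof. The vector $Gq$ is distributed as $|q|Y$, where $Y$ has density $\frac{15}{8\pi}(1+|y|^2)^{-7/2}$. In $\mathbb R^3$ the bi-Laplacian of $|p|$ is $-8\pi\delta_0$, and that of $(1+|p|^2)^{1/2}$ is $-15(1+|p|^2)^{-7/2}$. So $\mathbb E|p+Y|-(1+|p|^2)^{1/2}$ is biharmonic. It tends to $0$ at infinity, and therefore vanishes. By homogeneity, $\mathbb E|p+Gq|=(|p|^2+|q|^2)^{1/2}$. □

Let $\mathcal D,T,K,L$ be as in Theorem 3.1. Given a $\mathcal D$-measure $P$ on $\Omega$, add one outcome $*$ and put

$$\widehat P(A)=T(P(A)),\qquad\widehat P(A\cup\{*\})=T(P(A))+L$$

for events $A\subseteq\Omega$. A *joint $\mathcal D$-measure* is a $\mathcal D$-measure on a product space with the prescribed marginals.

**Theorem 4.2** (Embedding of marginal problems) *The map $P\mapsto\widehat P$ is a bijection from the $\mathcal D$-measures on $\Omega$ onto the balanced pmms in $\mathbb R^3$ on $\Omega\cup\{*\}$ that give $\{*\}$ the value $L$. For any $\mathcal D$-measures $P^1,\dots,P^n$:*

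*(i) the balanced joint pmms of $\widehat P^1,\dots,\widehat P^n$ are in bijection with the joint $\mathcal D$-measures of $P^1,\dots,P^n$;*

*(ii) for every $d\ge3$, the pmms $\iota\widehat P^1,\dots,\iota\widehat P^n$ have a joint pmm if and only if $P^1,\dots,P^n$ have a joint $\mathcal D$-measure.*

*Proof* The equality $T(u)+T(v)=T(w)$ is equivalent to $T((u+v)/2)=T(w/2)$, and hence to $u+v=w$. Also, $T$ is a homeomorphism onto the balanced summands of $K$. So $T$ and its inverse preserve countable additivity. This gives the first assertion.

Let $\Phi$ be a joint pmm of the $\widehat P^i$. For $i\ne l$, the value of $\Phi$ on $\{\omega_i=*,\ \omega_l\ne*\}$ is a summand of both $L$ and $K$, so it equals $\{0\}$. Hence $\Phi$ is carried by $\prod_i\Omega_i$ together with the point $(*,\dots,*)$, to which it gives the value $L$. The first assertion, applied to $\prod_i\Omega_i$, now yields (i).

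For (ii), a joint pmm in $\mathbb R^3$ is carried to one in $\mathbb R^d$ by $\iota$. Conversely, a joint pmm in $\mathbb R^d$ can be projected to $\mathbb R^3$ and then symmetrized. □

**Corollary 4.3** *Let $d\ge3$.*

*(a) To the quantum observables on a given separable Hilbert space one can assign balanced pmms in $\mathbb R^d$ so that finitely many observables are jointly measurable exactly when their pmms have a joint pmm.*

*(b) The same is true of the balanced probability multimeasures whose total mass is a given unit ball of any finite-dimensional normed space.*

*(c) Let $\mathcal F$ be a family of subsets of $\{1,\dots,n\}$ that contains the singletons and is closed under taking subsets. There are $n$ balanced pmms in $\mathbb R^d$ such that a subfamily has a joint pmm exactly when its index set belongs to $\mathcal F$.*

*Proof* For (a) use the example following Lemma 2.4, and for (b) use Proposition 2.5. Kunjwal, Heunen and Fritz (2014) proved that every such $\mathcal F$ is the family of jointly measurable subsets of some $n$ quantum observables on a finite-dimensional space. So (c) follows from (a). □

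One might hope to restore joint distributions by blurring the data. A *$\lambda$-contamination* of $\phi$ is a pmm $\lambda\phi+(1-\lambda)\mu(\cdot)\mathbb B$, where $0\le\lambda\le1$ and $\mu$ is a scalar probability. Any $n$ pmms on finite sets have a joint pmm after $\frac1n$-contamination: choose one index at random, keep its pmm, and use the scalar noise for the others (compare Heinosaari *et al*, 2016). No positive level works for all $n$.

**Theorem 4.4** *There is an absolute constant $C$ such that, for all $d\ge3$ and $n\ge1$, there are $n$ balanced pmms on $\{-1,1\}$ whose $\lambda$-contaminations can have a joint pmm only if $\lambda\le C/\sqrt n$.*

*Proof* By Lemma 4.1 we may take $d=3$. Let $N=2^n$, and number the vectors $\sigma\in\{-1,1\}^n$ by $k(\sigma)\in\{0,\dots,N-1\}$. Fix a smooth function $b$ supported in $(0,1)$ with $b(1/2)=1$. In terms of latitude $\vartheta$ and longitude $\varphi$, put

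$$F(\vartheta)=N^{-2}b(\vartheta)\cos N\vartheta,\qquad f_\sigma=F(\vartheta)\,b(N\varphi-k(\sigma)),\qquad\zeta=F''+F.$$

Extend $f_\sigma$ evenly and homogeneously. These functions have disjoint supports. There are absolute constants $C_1,c_1>0$ such that $\kappa(f_\sigma)\le C_1$, $|\zeta|\le C_1$ and $\int\zeta^2\ge c_1$. For the last bound, note that the integral is positive for every $N$ and tends to $\frac12\int b^2$.

Let $\Lambda_\sigma(h)=\int\zeta\,(h''+h)$, taken in the sense of distributions along the meridian $\varphi=(k(\sigma)+\frac12)/N$. Then $\Lambda_\sigma(f_\sigma)\ge c_1$, and $\Lambda_\sigma(f_{\sigma'})=0$ for $\sigma'\ne\sigma$. The number $\Lambda_\sigma(|\cdot|)$ does not depend on $\sigma$.

For $M\ni0$ put $\nu(M)=\sum_{i=1}^3(h_M(e_i)+h_M(-e_i))$, where the $e_i$ are the coordinate vectors. Then $h_M\le\nu(M)$ on $\mathbb S$. On a great circle, $h_M''+h_M$ is a nonnegative measure of mass $\int h_M$. Hence

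$$|\Lambda_\sigma(h_M)|\le2\pi C_1\nu(M).$$

Let $\phi_i(\pm1)$ be the sets with support functions $\frac12\big(|p|\pm C_1^{-1}\sum_\sigma\sigma_if_\sigma\big)$. Suppose that $\Phi$ is a joint pmm of $\lambda$-contaminations of the $\phi_i$, and write $h_s=h_{\Phi(s)}$ for $s\in\{-1,1\}^n$. For each $i$ there is a number $r_i$ such that

$$\sum_ss_ih_s=\lambda C_1^{-1}\sum_\sigma\sigma_if_\sigma+r_i|\cdot| .$$

Apply $N^{-1}\sum_\sigma\sigma_i\Lambda_\sigma$, which annihilates the last term, and sum over $i$. Since $N^{-1}\sum_\sigma|s\cdot\sigma|\le\sqrt n$ and $\sum_s\nu(\Phi(s))=\nu(\mathbb B)=6$, we get

$$\frac{n\lambda c_1}{C_1}\le\sum_s\frac1N\sum_\sigma|s\cdot\sigma|\,|\Lambda_\sigma(h_s)|\le12\pi C_1\sqrt n .\qquad\square$$

## 5. Numerical examples

Each asset below has return $1$ or $0$. The added outcome $*$ is a third state, also with return $0$.

**Example 5.1** Let $\mathcal D=\{w\in[0,1]^4:w_1+w_2=w_3+w_4\}$. Describe two assets by $P^1(1)=(1,0,1,0)$ and $P^2(1)=(1,0,0,1)$. The pmms $\widehat P^1$ and $\widehat P^2$ give the well-defined objective

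$$x_1\widehat P^1(1)+x_2\widehat P^2(1)=T(1,0,x_1,x_2)$$

in (DLP). However, a joint $\mathcal D$-measure would have to give the event that both returns equal $1$ the value $(1,0,0,0)$, which is not in $\mathcal D$. By Theorem 4.2, no pmm space carries both assessments.

**Example 5.2** Let $J=\{-1,1\}^3$, and let $\mathcal D$ consist of the affine functions from $J$ to $[0,1]$. Describe three assets by $P^i_\sigma(1)=\frac12+\frac14\sigma_i$, and code the returns $1$ and $0$ as $s_i=1$ and $s_i=-1$. Any two assets $i,l$ have the joint $\mathcal D$-measure

$$Q_\sigma(s_i,s_l)=\tfrac14+\tfrac18(s_i\sigma_i+s_l\sigma_l).$$

A joint $\mathcal D$-measure for all three would have the form $Q_\sigma(s)=t_s+y_s\cdot\sigma$ with $\|y_s\|_1\le t_s$. The marginals would then give

$$\tfrac32=\sum_ss\cdot y_s\le\sum_st_s=1,$$

which is impossible. So the three corresponding pmms are consistent in pairs but have no joint pmm.

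## 6. Conclusions

The systems of summands of compact convex sets with more than one point are exactly the information structures, and all of them occur among the summands of the three-dimensional Euclidean ball. The failure of the product construction for probability multimeasures is therefore intrinsic. For $d\ge3$, joint distributions can fail to exist in any combinatorial pattern, and no fixed proportion of noise less than one restores them for all families. In a model such as (DLP), the consistency of separate assessments is a condition that has to be checked.

The sets in Theorem 3.1 come from a category argument and are not explicit. We have not determined the best contamination level for $n$ Euclidean pmms on finite sets, which for $d\ge3$ lies between $1/n$ and $C/\sqrt n$.
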